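\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{remark}[defi]{Remark}
\newtheorem{ass}[defi]{Assumption}
\newtheorem{problem}[defi]{Problem}
\newtheorem{notat}[defi]{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Span}{span}

\title{When can switching cause overshoot?\\ A characterisation for rectified switched linear systems with ordered real eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
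We study switched linear systems whose closed-loop subsystems share a basis of eigenvectors. The eigenvalues visible in a given output are assumed real, negative, distinct and ordered alike in all subsystems. We call them safe if every initial state that is non-overshooting for each subsystem is also non-overshooting under arbitrary switching. A necessary and sufficient condition for safety is derived for any number of modes and subsystems. It requires the joint eigenvalues to lie on a level set of a convex function of L\'evy--Khintchine type, where the slowest one may lie inside. With at most three modes the condition always holds. For two subsystems, the supremum of the overshoot caused by switching is exactly $100\%$ of the initial error with four modes. With five modes it is infinite, even if both unswitched responses are monotonic. Finally, all finite selections from an unbounded monotone curve of joint eigenvalues are safe if and only if the decay rates, measured from the start of the curve, are Bernstein functions of those of a single subsystem.
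\end{abstract}

\section{Introduction}

A switched system need not inherit the properties of its subsystems. This has been studied in great detail for stability \cite{Lib03,Sho07}. One case in which stability is inherited is that of commuting system matrices \cite{NB94}. Feedback rectification \cite{HGWTR} brings this case about by design: Moore's eigenstructure assignment \cite{Moo76} is used to give all closed-loop subsystems the same eigenvectors. Recent work obtains rectifying feedback from data and for more than two subsystems \cite{SGHW,GSHW}.

Eigenstructure assignment also serves to shape the step response. For linear time-invariant (LTI) systems, \cite{SN10} avoids overshoot by making only a few modes visible in each output, and \cite{NTSF} characterises globally monotonic tracking. Limits of monotonic tracking by output feedback are given in \cite{Tag25}. The two lines of work are joined in \cite{HSWR} for monotonic tracking, and by Wulff, Honecker, Schmid and Reger \cite{WHSR} for non-overshooting tracking. The design in \cite{WHSR} treats two subsystems, allots at most three modes to an output, and pairs the eigenvalues of the subsystems in ascending order. It gives a sufficient condition on the initial state for the absence of overshoot under arbitrary switching. The bound of three modes is imposed there because the available LTI sign tests for longer sums of exponentials are conservative.

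In this paper we ask whether such a closed loop inherits the absence of overshoot from its subsystems, as it inherits stability. Suppose that no subsystem overshoots from a given initial state. Can switching between them cause an overshoot? If this never happens we call the eigenvalues \emph{safe}. For safe eigenvalues the LTI problems determine the exact set of admissible initial states, and every LTI test carries over to arbitrary switching. We are not aware of earlier work on this question. For real eigenvalues paired in ascending order we obtain the following answers.
\begin{itemize}
\item Safety is characterised, for any number of modes and subsystems, by the existence of certain convex functions that vanish at the joint eigenvalues (Theorem~\ref{thm:main}).
\item Up to three modes are always safe, and the exact set of initial states has a closed form. For two subsystems, four modes are unsafe precisely when one eigenvalue pair lies in the interior of the triangle formed by the others (Theorem~\ref{thm:few}). So three is the largest number of modes for which the ordering alone is enough.
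\item For two subsystems, the supremum of the relative overshoot caused by switching is $0$, $1$ and $\infty$ for at most three, four and at least five modes, respectively (Theorem~\ref{thm:size}).
\item An unbounded monotone rule for pairing eigenvalues is safe for all numbers of modes if and only if one subsystem generates the others through Bernstein functions (Theorem~\ref{thm:rule}).
\end{itemize}

Three classical ideas enter the proofs. Our certificates are symbols of L\'evy-type operators, and the link between such operators and maximum principles is due to Courr\`ege \cite{Cou}. His theorem starts from a given operator on test functions, whereas we have to construct an operator from a minimum principle for finitely many exponentials. The sufficiency of Bernstein functions in Theorem~\ref{thm:rule} is Bochner's subordination \cite{Boc49,SSV}; our contribution is their necessity. The four-mode counterexamples use the non-negative exponential sums that come from the arithmetic-geometric mean inequality \cite{Rez89,IdW,CS}. Certificates built from those sums, including the constrained ones in \cite{MNT}, establish the sign of one given function. Ours concern all coefficient vectors at once.

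Section~\ref{sec:problem} states the problems. Section~\ref{sec:min} develops the minimum principle and its converse. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:ex} gives examples.

\section{Problem Definition}\label{sec:problem}

We write $\R_+=[0,\infty)$, a dot for the Euclidean inner product, and $\iota_q$ for the $q$-th unit vector of $\R^N$.

\subsection{Rectified switched systems}

Consider
\[
\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad y(t)=Cx(t),\qquad x(t)\in\R^n .
\]
The switching signal $\sigma:\R_+\to\{1,\dots,N\}$ is piecewise constant, with finitely many switches on bounded intervals. As in \cite{WHSR}, let $x_{\rm ss}$ be a common steady state that produces the desired output, so that $A_qx_{\rm ss}+B_qu_{q,\rm ss}=0$ for all $q$. With $\xi=x-x_{\rm ss}$ and $u=F_\sigma\xi+u_{\sigma,\rm ss}$ the closed loop is $\dot\xi=(A_\sigma+B_\sigma F_\sigma)\xi$. We suppose that it is \emph{rectified}: there is a basis $v_1,\dots,v_n$ of $\R^n$ with
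\[
(A_q+B_qF_q)v_i=\lambda_{q,i}v_i,\qquad \lambda_{q,i}<0,
\]
for all $q$ and $i$. The existence of such $F_q$ is the subject of \cite{HGWTR,WHSR} and is not addressed here.

Overshoot is defined separately for each output, so we fix a row $c$ of $C$ and its tracking error $e=-c\,\xi$. Number and scale the eigenvectors so that $cv_i=-1$ for $i\le d$ and $cv_i=0$ for $i>d$. Thus $d$ \emph{modes} are visible in this output. Throughout the paper the eigenvalues are paired as in \cite{WHSR}.

\begin{ass}\label{ass}
For every $q$ we have $\lambda_{q,1}<\lambda_{q,2}<\dots<\lambda_{q,d}<0$.
\end{ass}

We call $\ell_i=(\lambda_{1,i},\dots,\lambda_{N,i})\in\R^N$ a \emph{joint eigenvalue} and $\Lambda=(\ell_1,\dots,\ell_d)$ a \emph{spectrum}. The slowest mode is $\ell_d$. Let $\alpha\in\R^d$ consist of the first $d$ coordinates of $\xi(0)$ in the eigenvector basis, and let $\tau_q(t)$ be the time spent in subsystem $q$ during $[0,t]$. Then
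\begin{equation}\label{eq:E}
e(t)=E_\alpha(\tau(t)),\qquad E_\alpha(\tau):=\sum_{i=1}^d\alpha_i\,\ex^{\ell_i\cdot\tau}.
\end{equation}
Every $\alpha\in\R^d$ arises from some initial state, and every $\tau\in\R^N_+$ from some switching signal and some time.

\subsection{Overshoot caused by switching}

A response is \emph{non-overshooting} if $e$ does not take both positive and negative values. Touching the reference is allowed. Define the convex cones
\begin{align*}
\K&=\{\alpha:E_\alpha(\tau)\ge0\text{ for all }\tau\in\R^N_+\},\\
\K_q&=\{\alpha:E_\alpha(t\iota_q)\ge0\text{ for all }t\ge0\},\qquad
\K_0=\K_1\cap\dots\cap\K_N\supseteq\K .
\end{align*}

\begin{lemma}\label{lem:cones}
The response is non-overshooting for all switching signals if and only if $\alpha\in\K\cup(-\K)$. It is non-overshooting for all constant switching signals if and only if $\alpha\in\K_0\cup(-\K_0)$.
\end{lemma}
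\begin{proof}
Let $\alpha\ne0$ and let $j$ be the largest index with $\alpha_j\ne0$. By Assumption~\ref{ass}, $\ex^{-\ell_j\cdot\tau(t)}e(t)\to\alpha_j$ as $t\to\infty$ for every switching signal. Hence a response is non-overshooting exactly when $\alpha_je(t)\ge0$ for all $t$. Now use \eqref{eq:E}.
\end{proof}

\begin{defi}
The spectrum $\Lambda$ is \emph{safe} if $\K=\K_0$. Its \emph{switching overshoot} is
\[
\omega(\Lambda)=\sup\Big\{-\frac{E_\alpha(\tau)}{E_\alpha(0)}:\ \alpha\in\K_0,\ E_\alpha(0)>0,\ \tau\in\R^N_+\Big\}\in[0,\infty].
\]
\end{defi}

\begin{problem}{\bf Analysis.}\label{prob:1}
Determine all safe spectra, and find how large $\omega(\Lambda)$ can be for a given number of modes.
\end{problem}

\begin{problem}{\bf Choice of eigenvalues.}\label{prob:2}
Determine the rules for pairing the eigenvalues of the subsystems that give a safe spectrum regardless of the number of modes.
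\end{problem}

\section{A minimum principle for sums of exponentials}\label{sec:min}

A single mode is trivially safe, so let $d\ge2$ in this section. We first divide by the slowest mode.

\begin{notat}
For $i<d$ let $p_i=\ell_d-\ell_i\in(0,\infty)^N$, and put
\[
f_\alpha(\tau)=\ex^{-\ell_d\cdot\tau}E_\alpha(\tau)=\alpha_d+\sum_{i<d}\alpha_i\,\ex^{-p_i\cdot\tau}.
\]
This function is continuous on the one-point compactification $T=\R^N_+\cup\{\infty\}$, with $f_\alpha(\infty)=\alpha_d$. Let $\Gamma\subset T$ be the compact set formed by the $N$ half-axes and $\infty$. The \emph{gap vector} of subsystem $q$ is
\[
g_q=(\lambda_{q,d}-\lambda_{q,i})_{i<d}\in(0,\infty)^{d-1},
\]
and $\G=\cone(g_1,\dots,g_N)$ is the pointed polyhedral cone generated by the gap vectors.
\end{notat}

Thus $\alpha\in\K$ means $f_\alpha\ge0$ on $T$, and $\alpha\in\K_0$ means $f_\alpha\ge0$ on $\Gamma$. Since $p_i\cdot\tau$ is the $i$-th entry of $\sum_s\tau_sg_s$, the value $f_\alpha(\tau)$ depends only on this point of $\G$.

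\begin{defi}\label{def:cert}
Subsystems $q$ and $r$ are \emph{adjacent} if $\cone(g_q,g_r)$ is a two-dimensional face of $\G$, possibly $\G$ itself. A \emph{certificate} for an adjacent pair $(q,r)$ is a function
\begin{equation}\label{eq:psi}
\psi(z)=\begin{bmatrix}z_q&z_r\end{bmatrix}Q\begin{bmatrix}z_q\\z_r\end{bmatrix}+\gamma\cdot z+\gamma_0+\sum_{j=1}^Jc_j\,\ex^{\eta_j\cdot z},\qquad z\in\R^N,
\end{equation}
with the following properties.
\begin{itemize}
\item[(C1)] $Q$ is symmetric positive semidefinite, $J\ge0$, $c_j>0$, $\eta_j\in\R^N_+\setminus\{0\}$, and $\gamma_s\ge0$ for all $s\in\{1,\dots,N\}\setminus\{q,r\}$.
\item[(C2)] $\psi(\ell_i)=0$ for $i<d$, and $\psi(\ell_d)\le0$.
\item[(C3)] $Q\ne0$, or $J\ge1$, or $\psi(\ell_d)<0$.
\end{itemize}
\end{defi}

For the proofs we substitute $\chi(p)=\psi(\ell_d-p)$ and write $\hat p=(p_q,p_r)^\top$ for the two distinguished coordinates of $p\in\R^N$. After renaming $c_j$, $\gamma_q$ and $\gamma_r$,
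\begin{equation}\label{eq:chi}
\chi(p)=\hat p^\top Q\hat p-\gamma\cdot p+\sum_{j=1}^Jc_j\big(\ex^{-\eta_j\cdot p}-1\big)-\kappa,\qquad\kappa=-\psi(\ell_d).
\end{equation}
A certificate is therefore the same as a function \eqref{eq:chi} with (C1), $\kappa\ge0$ and $\chi(p_i)=0$ for $i<d$, in which $Q$, $J$ and $\kappa$ are not all zero. Formula \eqref{eq:chi} has the L\'evy--Khintchine form, with diffusion, drift, jumps and killing.

\begin{prop}\label{prop:suff}
If every adjacent pair has a certificate, then $\Lambda$ is safe.
\end{prop}
\begin{proof}
Let $\alpha\in\K_0$ and $\varepsilon>0$, and put
\[
h(\tau)=f_\alpha(\tau)-\varepsilon\sum_{i<d}\ex^{-2p_i\cdot\tau}.
\]
We show that the minimum of $h$ over $T$ is attained on $\Gamma$. This gives $f_\alpha\ge h\ge-\varepsilon(d-1)$ on $T$, and $\varepsilon\to0$ yields $\alpha\in\K$.

Suppose the minimum is not attained on $\Gamma$, and let $\tau^*\in\R^N_+$ be a minimiser. As $h(\tau)$ depends only on $\sum_s\tau_sg_s$, the point $g^*=\sum_s\tau^*_sg_s$ lies on no extreme ray of $\G$. So it lies in the relative interior of a face of dimension at least two, and is a combination with strictly positive coefficients of all the $g_s$ in that face. This face contains a two-dimensional face $\cone(g_q,g_r)$. We may therefore choose $\tau^*$ with $\tau_q^*,\tau_r^*>0$ for an adjacent pair $(q,r)$.

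With the certificate \eqref{eq:chi} of this pair define
\begin{align*}
(Lh)(\tau)={}&\sum_{a,b\in\{q,r\}}Q_{ab}\,\partial_a\partial_bh(\tau)+\gamma\cdot\nabla h(\tau)\\
&+\sum_jc_j\big(h(\tau+\eta_j)-h(\tau)\big)+\kappa\big(h(\infty)-h(\tau)\big).
\end{align*}
At $\tau^*$ we have $\partial_qh=\partial_rh=0$, the other first derivatives are non-negative, and the Hessian in $(\tau_q,\tau_r)$ is positive semidefinite. All differences in the second line are non-negative too. Hence $(Lh)(\tau^*)\ge0$.

On the other hand, $L$ annihilates constants, and $L\ex^{-p\cdot\tau}=\chi(p)\ex^{-p\cdot\tau}$ for $p\in(0,\infty)^N$. Thus $Lh=-\varepsilon\sum_{i<d}\chi(2p_i)\ex^{-2p_i\cdot\tau}$, where
\[
\chi(2p_i)=\chi(2p_i)-2\chi(p_i)=2\hat p_i^\top Q\hat p_i+\sum_jc_j\big(1-\ex^{-\eta_j\cdot p_i}\big)^2+\kappa\ge0 .
\]
The vectors $\hat p_i$ span $\R^2$, because $g_q$ and $g_r$ are linearly independent. By (C3) at least one $\chi(2p_i)$ is therefore positive. So $(Lh)(\tau^*)<0$, a contradiction.
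\end{proof}

\begin{prop}\label{prop:nec}
Suppose that an adjacent pair $(q,r)$ has no certificate with $J\le d-2$. Then there are $\alpha\in\K_0$ and $t_q,t_r>0$ with $E_\alpha(t_q\iota_q+t_r\iota_r)<0$.
\end{prop}
\begin{proof}
Let the pair be $(1,2)$. Put $W=\Span(g_1,g_2)\subseteq\R^{d-1}$ and $O=\{s:g_s\notin W\}$, and let $\pi$ be the orthogonal projection onto $W^\perp$. Since $\cone(g_1,g_2)=\G\cap W$ is a face of $\G$, we have two facts:
\begin{itemize}
\item[(F1)] $\G$ is generated by $g_1$, $g_2$ and the $g_s$ with $s\in O$;
\item[(F2)] no non-trivial non-negative combination of the $g_s$, $s\in O$, lies in $W$.
\end{itemize}

\emph{Step 1: a compact set.} Let $Z$ be the set of $\zeta\in\R^N$ with $\zeta_s\ge0$ for $s\in O$ and $\zeta_s=0$ for $s\notin O\cup\{1,2\}$. The signs of $\zeta_1,\zeta_2$ are free. Let $Z_+=Z\cap\R^N_+$, and define
\begin{align*}
V(\zeta)&=\big(\ex^{-p_i\cdot\zeta}-1\big)_{i<d},\\
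D(\zeta)&=\tfrac12(\zeta_1g_1+\zeta_2g_2)^2-\sum_{s\in O}\zeta_sg_s,\\
\rho(\zeta)&=\min\Big\{1,\ \zeta_1^2+\zeta_2^2+\sum_{s\in O}\zeta_s\Big\},
\end{align*}
where the square of a vector is taken entrywise. Set $V(\infty)=(-1,\dots,-1)$ and $\rho(\infty)=1$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
\pi V(\zeta)=\pi D(\zeta)+o(\rho(\zeta))\qquad\text{as }\zeta\to0\text{ in }Z,
\end{equation}
because the omitted terms are bounded by a multiple of $|\zeta|\sum_{s\in O}\zeta_s+|\zeta|^3$. Let
\begin{align*}
S_0&=\big\{\pi V(\zeta)/\rho(\zeta):\ \zeta\in Z_+\cup\{\infty\},\ \zeta\ne0\big\},\\
S_1&=\Big\{\pi D(\zeta):\ \zeta\in Z,\ \zeta_1^2+\zeta_2^2+\sum_{s\in O}\zeta_s=1\Big\}.
\end{align*}
The set $S_1$ is compact. For small non-zero $\zeta\in Z$ we have $\pi D(\zeta)/\rho(\zeta)\in S_1$: divide $\zeta_1,\zeta_2$ by $\sqrt{\rho(\zeta)}$ and the other coordinates by $\rho(\zeta)$. By \eqref{eq:taylor}, the limit points of $S_0$ that arise from $\zeta\to0$ lie in $S_1$. All others lie in $S_0$ by continuity. So $S=S_0\cup S_1$ is compact.

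\emph{Step 2: $0\notin\conv S$.} Suppose otherwise. As $\dim W^\perp=d-3$, Carath\'eodory's theorem gives a relation
\[
\sum_jc_jV(\eta_j)+\kappa V(\infty)+\sum_k\theta_kD(\zeta^k)=\gamma_1g_1+\gamma_2g_2
\]
with non-negative weights $c_j,\kappa,\theta_k$, of which at least one and at most $d-2$ are non-zero. Here $\eta_j\in Z_+\setminus\{0\}$, and the $\zeta^k$ are as in $S_1$. Discard the terms with $c_j=0$. The $i$-th entry of the relation reads $\chi(p_i)=0$, with $\chi$ as in \eqref{eq:chi},
\[
Q=\tfrac12\sum_k\theta_k\,\hat\zeta^k(\hat\zeta^k)^\top,\qquad\gamma_s=\sum_k\theta_k\zeta^k_s\ge0\quad(s\ne1,2).
\]
If $Q$, $J$ and $\kappa$ were all zero, we would have $\sum_{s\in O}\gamma_s=\sum_k\theta_k>0$ and $\sum_{s\in O}\gamma_sg_s\in W$, contrary to (F2). So $\chi$ is a certificate with $J\le d-2$, which was excluded.

\emph{Step 3: separation.} There is thus $\beta\in W^\perp$ whose inner product with every point of $S$ is at least $2$. The function $F=\beta\cdot V$ satisfies $F\ge2\rho$ on $Z_+\cup\{\infty\}$. By \eqref{eq:taylor} there is also $\delta>0$ with
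\begin{equation}\label{eq:local}
F(\zeta)\ge\rho(\zeta)\qquad\text{for }\zeta\in Z,\ |\zeta|\le\delta .
\end{equation}

\emph{Step 4: moving the zero of $F$ off the axes.} Choose $\tau^0=t_1\iota_1+t_2\iota_2$ with $t_1,t_2>0$ and $|\tau^0|\le\delta/2$, such that $t_1g_1+t_2g_2$ is not a multiple of any $g_s$. On $\{\zeta\in Z_+:|\zeta|\ge\delta/2\}$ the function $F$ has a positive lower bound. It is also Lipschitz on $[-\delta,\infty)^N$. After scaling $\tau^0$ down we therefore have $F(\zeta-\tau^0)>0$ for all $\zeta\in Z_+$ with $|\zeta|\ge\delta/2$. By \eqref{eq:local} the same holds for the remaining $\zeta\in Z_+$, except $\zeta=\tau^0$.

Now $F(\tau-\tau^0)=f_\alpha(\tau)$ for a suitable $\alpha$, with $f_\alpha(\tau^0)=0$ and $f_\alpha(\infty)\ge2$. By (F1), each $tg_s$ with $t\ge0$ equals $\sum_k\zeta_kg_k$ for some $\zeta\in Z_+$, and $\zeta\ne\tau^0$ by the choice of $\tau^0$. Hence $f_\alpha>0$ on the compact set $\Gamma$. Decreasing $\alpha_d$ slightly keeps $\alpha$ in $\K_0$ and makes $f_\alpha(\tau^0)$ negative.
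\end{proof}

\section{Main Results: Safe spectra and the size of the overshoot}\label{sec:main}

Theorems~\ref{thm:main}, \ref{thm:few} and \ref{thm:size} address Problem~\ref{prob:1}, and Theorem~\ref{thm:rule} addresses Problem~\ref{prob:2}.

\subsection{Characterisation of safe spectra}

\begin{theorem}[Safe spectra]\label{thm:main}
Let $\Lambda$ satisfy Assumption~\ref{ass}, with arbitrary $N$ and $d$. Then $\Lambda$ is safe if and only if every adjacent pair of subsystems has a certificate. At most $d-2$ exponential terms are needed in each certificate. If $\Lambda$ is not safe, a single switch causes overshoot from some initial state that is non-overshooting for every subsystem.

In particular, for $N=2$ the spectrum is safe if and only if there is a non-zero function
\begin{equation}\label{eq:psi2}
\psi(z)=z^\top Qz+\gamma\cdot z+\gamma_0+\sum_{j=1}^Jc_j\ex^{\eta_j\cdot z},\qquad Q\succeq0,\ c_j>0,\ \eta_j\in\R^2_+\setminus\{0\},
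\end{equation}
with $\psi(\ell_1)=\dots=\psi(\ell_{d-1})=0$ and $\psi(\ell_d)\le0$.
\end{theorem}
\begin{proof}
The first part combines Propositions~\ref{prop:suff} and \ref{prop:nec}. Let $N=2$. If the $\ell_i$ are collinear, there is no adjacent pair, so $\Lambda$ is safe, and the equation of the line is a function \eqref{eq:psi2}. Otherwise $(1,2)$ is adjacent. An affine function that vanishes at all $\ell_i$ is then zero, so under (C1) and (C2) condition (C3) is equivalent to $\psi\ne0$.
\end{proof}

\begin{remark}\label{rem:convex}
Let $N=2$. Any number of joint eigenvalues on a line, a parabola or an ellipse is safe, by \eqref{eq:psi2} with $J=0$.

If instead some $\ell_k$ lies in the interior of $\conv\Lambda$, then $\Lambda$ is not safe. Indeed $k\ne d$ by Assumption~\ref{ass}. A function $\psi$ as in Theorem~\ref{thm:main} would be convex, non-positive on $\conv\Lambda$ and zero at an interior point. It would vanish on $\conv\Lambda$ and, being analytic, everywhere.
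\end{remark}

For few modes the characterisation is explicit. An exact LTI sign test for three exponentials is already given in \cite[Lemma~A.2]{SN10}. The point of part (a) below is that one such test decides the switched problem.

\begin{theorem}[Up to four modes]\label{thm:few}
Let $\Lambda$ satisfy Assumption~\ref{ass}.
\begin{itemize}
\item[(a)] If $d\le3$, then $\Lambda$ is safe for every $N$. For $d=3$ let
\[
\beta=\max_q\frac{\lambda_{q,3}-\lambda_{q,1}}{\lambda_{q,3}-\lambda_{q,2}}>1
\]
be attained at $q^*$. Then $\K=\K_{q^*}$. This cone consists of all $\alpha$ such that $\alpha_3\ge0$, $\alpha_1+\alpha_2+\alpha_3\ge0$ and
\begin{equation}\label{eq:three}
\alpha_3\ge(\beta-1)\,\alpha_1\Big(\frac{-\alpha_2}{\beta\alpha_1}\Big)^{\beta/(\beta-1)}\quad\text{whenever }0<-\alpha_2<\beta\alpha_1 .
\end{equation}
\item[(b)] If $d=4$ and $N=2$, then $\Lambda$ is unsafe if and only if one joint eigenvalue lies in the interior of the triangle spanned by the other three.
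\end{itemize}
\end{theorem}
\begin{proof}
(a) For $d\le2$ there is no adjacent pair. Let $d=3$. Then $\alpha\in\K_{q^*}$ means that $P(v)=\alpha_3+\alpha_2v+\alpha_1v^\beta\ge0$ on $[0,1]$. Evaluating $P$ at the end points and at its interior minimum, if there is one, gives the stated inequalities.

Let $\alpha\in\K_{q^*}$ and $\tau\in\R^N_+\setminus\{0\}$. With $v=\ex^{-p_2\cdot\tau}$ and $b=(p_1\cdot\tau)/(p_2\cdot\tau)\in(1,\beta]$ we have $f_\alpha(\tau)=\alpha_3+\alpha_2v+\alpha_1v^b$. If $\alpha_1\ge0$, this is at least $P(v)$. If $\alpha_1<0$, the expression is concave in $v$ for fixed $b$ and agrees with $P$ at $v=0$ and $v=1$. In both cases $f_\alpha(\tau)\ge0$.

(b) One direction is Remark~\ref{rem:convex}. For the other, suppose that no point is interior. Collinear points are safe, so we may assume that the affine dependence $\sum\theta_i=0$, $\sum\theta_i\ell_i=0$, $\theta\ne0$, is unique up to scaling. Since no point is interior, $\theta$ has at most two positive and at most two negative entries.

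Let $z^0$ be the common barycentre of the positive and the negative part of $\theta$. Each part contributes a semidefinite matrix of rank at most one to
\[
H=\sum_i\theta_i\ell_i\ell_i^\top=\sum_i\theta_i(\ell_i-z^0)(\ell_i-z^0)^\top .
\]
So $H=aa^\top-bb^\top$ with $a,b\in\R^2$, and any $w\ne0$ orthogonal to $a-b$ satisfies $\sum_i\theta_i(w\cdot\ell_i)^2=0$. By uniqueness of $\theta$, some affine function agrees with $(w\cdot z)^2$ at all four points. The difference of the two is a non-zero function \eqref{eq:psi2} that vanishes on $\Lambda$.
\end{proof}

\subsection{Size of the overshoot}

\begin{theorem}[Worst switching overshoot]\label{thm:size}
Let $\omega_d$ be the supremum of $\omega(\Lambda)$ over all spectra with $N=2$ and $d$ modes that satisfy Assumption~\ref{ass}. Then
\[
\omega_d=0\quad(d\le3),\qquad\omega_4=1,\qquad\omega_d=\infty\quad(d\ge5).
\]
For $d\ge5$ the supremum remains infinite if both unswitched errors are required to be strictly decreasing.
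\end{theorem}
\begin{proof}
The case $d\le3$ is Theorem~\ref{thm:few}(a).

\emph{Four modes, upper bound.} Let $\alpha\in\K_0\setminus\K$. By Theorem~\ref{thm:few}(b) some $\ell_k$, $k\ne4$, is interior to the triangle of the others. The function $f_\alpha$ attains its minimum $m<0$ at a point $\tau^*$ of the open quadrant. Put $\theta_i=\alpha_i\ex^{-p_i\cdot\tau^*}$ for $i\le3$ and $\theta_4=\alpha_4-m>0$. The equations $f_\alpha(\tau^*)=m$ and $\nabla f_\alpha(\tau^*)=0$ say that $\theta$ is an affine dependence of the $\ell_i$. Hence $\theta_i>0$ for all $i\ne k$. Together with $\alpha_4\ge0$ this gives $\alpha_i\ge0$ for $i\ne k$. Consider
\[
F(\tau)=\ex^{-\ell_k\cdot\tau}E_\alpha(\tau)=\alpha_k+\sum_{i\ne k}\alpha_i\ex^{(\ell_i-\ell_k)\cdot\tau}.
\]
By Assumption~\ref{ass} the two entries of $\ell_i-\ell_k$ have the same sign, so $\partial_1\partial_2F\ge0$. Therefore
\[
F(\tau_1,\tau_2)\ge F(\tau_1,0)+F(0,\tau_2)-F(0,0)\ge-F(0,0).
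\]
Thus $E_\alpha(\tau)\ge-\ex^{\ell_k\cdot\tau}E_\alpha(0)$, and $\omega_4\le1$.

\emph{Four modes, lower bound.} For $M\ge2$ take $\ell_3=(-3,-3)$ and $\ell_i=\ell_3+\delta_i$, where
\[
\delta_1=-(2,M),\qquad\delta_2=-(1,1),\qquad\delta_4=(1+2/M,\,2).
\]
Assumption~\ref{ass} holds, and $\sum_{i\ne3}\theta_i\delta_i=0$ for $\theta_1=1/M$, $\theta_2=\theta_4=1$. So the convex function
\begin{equation}\label{eq:Phi}
\Phi(\zeta)=\sum_{i\ne3}\theta_i\big(\ex^{\delta_i\cdot\zeta}-1\big)
\end{equation}
has the expansion $\frac12\zeta^\top H\zeta+O(|\zeta|^3)$, with $H=\sum_{i\ne3}\theta_i\delta_i\delta_i^\top$ positive definite. Put
\[
\varrho=H_{12}/\sqrt{H_{11}H_{22}},\qquad\tau^\varepsilon=\varepsilon\big(\sqrt{H_{22}},\sqrt{H_{11}}\big).
\]
Let $m_\varepsilon$ be the infimum of $\Phi(\tau-\tau^\varepsilon)$ over the two lines $\tau_1=0$ and $\tau_2=0$. Then
\[
E_\alpha(\tau)=\ex^{\ell_3\cdot\tau}\big(\Phi(\tau-\tau^\varepsilon)-m_\varepsilon\big)
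\]
defines an $\alpha\in\K_0$.

As $\varepsilon\to0$, the convex functions $\varepsilon^{-2}\Phi(\varepsilon\zeta)$ converge locally uniformly to the coercive function $\frac12\zeta^\top H\zeta$. Their infima over the lines $\zeta_1=-\sqrt{H_{22}}$ and $\zeta_2=-\sqrt{H_{11}}$ therefore converge to those of the limit, which both equal $\frac12\det H$. Hence
\[
\varepsilon^{-2}m_\varepsilon\to\tfrac12H_{11}H_{22}(1-\varrho^2),\qquad
\varepsilon^{-2}\Phi(-\tau^\varepsilon)\to H_{11}H_{22}(1+\varrho).
\]
It follows that $E_\alpha(0)>0$ for small $\varepsilon$, and that
\[
-E_\alpha(\tau^\varepsilon)/E_\alpha(0)\to(1-\varrho)/(1+\varrho).
\]
For $M\to\infty$ we have $H_{11}\to2$, $H_{12}\to5$ and $H_{22}=M+5$. So $\varrho\to0$, and $\omega_4\ge1$.

\emph{Five or more modes.} Further modes can be given zero coefficients, so let $d=5$. The function
\[
h(\tau)=1-3\ex^{-\tau_1-\tau_2}+3\ex^{-2\tau_1-3\tau_2}-\ex^{-3\tau_1-6\tau_2}
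\]
has the expansion $-3\tau_1\tau_2-6\tau_2^2+O(|\tau|^3)$. For $t\ge0$ we have $h(t,0)=(1-\ex^{-t})^3$ and $|\partial_2^2h(0,t)|\le66$. Hence
\begin{equation}\label{eq:hb}
|h(t,0)|\le t^3,\quad|\partial_1h(t,0)|\le3t^2,\quad|h(0,t)|\le33t^2,\quad|\partial_2h(0,t)|\le66t .
\end{equation}
For $M,\varepsilon>0$ let
\[
E(\tau)=\ex^{-\tau_1-\tau_2}+M\varepsilon^{-5}\,\ex^{-2\tau_1-2\tau_2}\,h(\varepsilon^2\tau_1,\varepsilon^3\tau_2).
\]
This is of the form \eqref{eq:E} with five modes satisfying Assumption~\ref{ass}, and $E(0)=1$. By \eqref{eq:hb} there is an absolute constant $C_0$ such that
\[
\frac{\mathrm d}{\mathrm dt}E(t\iota_q)\le-\ex^{-t}+C_0M\varepsilon(1+t^3)\ex^{-2t},\qquad t\ge0,\ q=1,2 .
\]
For fixed $M$ and small $\varepsilon$, both unswitched errors therefore decrease strictly from $1$ to $0$. However, $E(1,1)\to\ex^{-2}-3M\ex^{-4}$ as $\varepsilon\to0$, and $M$ is arbitrary.
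\end{proof}

\subsection{Pairing rules for any number of modes}

A designer who selects eigenvalues from a fixed curve will want every selection to be safe.

\begin{defi}
A \emph{pairing rule} consists of a point $\ell^0\in(-\infty,0)^N$ and continuous, strictly increasing functions $\varphi_1,\dots,\varphi_N:\R_+\to\R_+$ with $\varphi_q(0)=0$. It is \emph{unbounded} if at least one $\varphi_q$ is unbounded. With $\varphi=(\varphi_1,\dots,\varphi_N)$, the rule \emph{generates} the spectra
\[
\ell_i=\ell^0-\varphi(a_i),\qquad a_1>a_2>\dots>a_d\ge0,\quad d\ge1 .
\]
\end{defi}

All generated spectra satisfy Assumption~\ref{ass}. A continuous function $b:\R_+\to\R_+$ is a \emph{Bernstein function} if it is smooth on $(0,\infty)$ and $(-1)^{k-1}b^{(k)}\ge0$ there for all $k\ge1$. Examples are $a^\gamma$ with $0<\gamma\le1$, $\log(1+a)$ and $a/(1+a)$.

\begin{theorem}[Safe pairing rules]\label{thm:rule}
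For an unbounded pairing rule with any number $N$ of subsystems, the following are equivalent.
\begin{itemize}
\item[(i)] Every generated spectrum is safe.
\item[(ii)] There is a subsystem $q^*$ such that $\varphi_r=b_r\circ\varphi_{q^*}$ with a Bernstein function $b_r$, for every $r$.
\item[(iii)] There is a subsystem $q^*$ such that $\K=\K_{q^*}$ for every generated spectrum.
\end{itemize}
A subsystem $q^*$ as in (ii) also satisfies (iii).
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(iii). For $\tau\in\R^N_+\setminus\{0\}$ the function $\sum_r\tau_rb_r$ is a Bernstein function. Lemma~\ref{lem:bern} in the Appendix gives a positive measure $\mu$ with $\ex^{-\tau\cdot\varphi(a)}=\int\ex^{-v\varphi_{q^*}(a)}\dd\mu(v)$ for all $a\ge0$. Hence
\[
E_\alpha(\tau)=\ex^{\ell^0\cdot\tau}\int_{\R_+}\ex^{-v\ell^0_{q^*}}E_\alpha(v\iota_{q^*})\dd\mu(v),
\]
and $\K_{q^*}\subseteq\K$.

(iii)$\Rightarrow$(i). This follows from $\K\subseteq\K_0\subseteq\K_{q^*}$.

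(i)$\Rightarrow$(ii). \emph{Step 1: representing measures on the axes.} Fix $\tau\in\R^N_+$. For $a>0$ the function $k_a(\zeta)=\ex^{-\zeta\cdot\varphi(a)}$ is continuous on $T$, with $k_a(\infty)=0$. Take $a_1>\dots>a_{d-1}>a_d=0$. Safety of the generated spectrum says that every affine function which is non-negative on the compact set $\{(k_{a_i}(\zeta))_{i<d}:\zeta\in\Gamma\}$ is non-negative at $(k_{a_i}(\tau))_{i<d}$. This point thus lies in the convex hull of that set. So some probability measure $\nu$ on $\Gamma$ has $\int k_{a_i}\dd\nu=k_{a_i}(\tau)$ for all $i<d$.

The probability measures on $\Gamma$ form a weakly compact set, and each of these equations defines a closed subset. By the finite intersection property one measure satisfies the equations for all $a>0$. Discarding its mass at $\infty$, we obtain a positive measure $\nu_\tau$ of mass at most one on the half-axes with
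\begin{equation}\label{eq:rep}
\ex^{-\tau\cdot\varphi(a)}=\int\ex^{-\zeta\cdot\varphi(a)}\dd\nu_\tau(\zeta),\qquad a>0 .
\end{equation}

\emph{Step 2: their support.} As the rule is unbounded, there is a sequence $a^{(k)}$ with $|\varphi(a^{(k)})|\to\infty$ and $\varphi(a^{(k)})/|\varphi(a^{(k)})|\to w\in\R^N_+\setminus\{0\}$. By \eqref{eq:rep}, $\int\ex^{(\tau-\zeta)\cdot\varphi(a^{(k)})}\dd\nu_\tau(\zeta)=1$. The integrand tends to infinity wherever $w\cdot\zeta<w\cdot\tau$. Fatou's lemma gives, for every $\tau$,
\begin{equation}\label{eq:supp}
w\cdot\zeta\ge w\cdot\tau\qquad\text{for $\nu_\tau$-almost all }\zeta .
\end{equation}

\emph{Step 3: choice of $q^*$.} For $a>0$ let $I(a)$ be the set of indices that minimise $\varphi_q(a)/w_q$ among those with $w_q>0$. Let $I$ be one of the sets $I(a)$ of least cardinality, and put $U=\{a>0:I(a)=I\}$. By continuity $I(a')\subseteq I(a)$ for $a'$ near $a$, so the non-empty set $U$ is open.

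Fix $q^*\in I$. The function $\varphi_{q^*}$ is unbounded because $w_{q^*}>0$. Rescale $w$ so that $w_{q^*}=1$, and define $h=\varphi-w\,\varphi_{q^*}$. Then $h_{q^*}=0$ and
\begin{equation}\label{eq:U}
U=\{a>0:\ h_s(a)=0\text{ for }s\in I,\quad h_s(a)>0\text{ for }s\notin I\}.
\end{equation}

\emph{Step 4: a long stay in subsystem $q^*$.} Fix $r$ and $t>0$, and apply \eqref{eq:rep} to $\tau=\theta\iota_{q^*}+t\iota_r$ with $\theta>0$. Multiplying by $\ex^{(w\cdot\tau)\varphi_{q^*}(a)}$ yields
\[
\ex^{-th_r(a)}=\int\ex^{-(w\cdot\zeta-w\cdot\tau)\varphi_{q^*}(a)}\,\ex^{-\zeta\cdot h(a)}\dd\nu_\tau(\zeta).
\]
Let $a\in U$. On a half-axis $s\notin I$, \eqref{eq:supp} gives $\zeta_s\ge\theta/|w|$ almost everywhere. The contribution of this half-axis is at most $\ex^{-\theta h_s(a)/|w|}$, which tends to zero as $\theta\to\infty$. On the half-axes $s\in I$ we have $\zeta\cdot h(a)=0$. Restrict $\nu_\tau$ to the latter half-axes, and let $\mu_\theta$ be its image under $\zeta\mapsto w\cdot\zeta-w\cdot\tau$. By \eqref{eq:supp} this is a measure on $\R_+$. It has mass at most one and does not depend on $a$.

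By Helly's selection theorem, $\mu_\theta$ converges vaguely along some sequence $\theta\to\infty$ to a measure $\mu_{r,t}$ on $\R_+$ of mass at most one. The function $v\mapsto\ex^{-v\varphi_{q^*}(a)}$ is continuous and vanishes at infinity, so
\begin{equation}\label{eq:lap}
\ex^{-th_r(a)}=\int_{\R_+}\ex^{-v\varphi_{q^*}(a)}\dd\mu_{r,t}(v),\qquad a\in U .
\end{equation}

\emph{Step 5: $U=(0,\infty)$.} By continuity \eqref{eq:lap} holds on the closure $\overline U$ of $U$ in $(0,\infty)$. For $r\notin I$ its left-hand side is less than one on $U$, so $\mu_{r,t}$ is not the unit mass at $0$. The right-hand side is then less than one for every $a>0$, and hence $h_r>0$ on $\overline U$. For $r\in I$ we have $h_r=0$ on $\overline U$. By \eqref{eq:U}, $\overline U=U$. Being open, closed and non-empty, $U$ equals $(0,\infty)$.

Finally, $\varphi_{q^*}$ is a bijection of $\R_+$, and we set $b_r=\varphi_r\circ\varphi_{q^*}^{-1}$. Then \eqref{eq:lap} becomes
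\[
\ex^{-tb_r(z)}=\int_{\R_+}\ex^{-(v+tw_r)z}\dd\mu_{r,t}(v),\qquad z,t>0 .
\]
By Lemma~\ref{lem:bern}, $b_r$ is a Bernstein function.
\end{proof}

\begin{remark}
Theorem~\ref{thm:rule} suggests the following design. For each output, select any number of eigenvalues from a rule satisfying (ii), and assign them by a rectifying feedback, provided one exists. By Lemma~\ref{lem:cones}, the output is then non-overshooting under arbitrary switching from exactly those initial states from which it is non-overshooting in the LTI subsystem $q^*$.
\end{remark}

\begin{remark}
The implication (i)$\Rightarrow$(ii) fails for bounded rules. Take $\varphi=(1-\cos\vartheta,\sin\vartheta)$ with $\vartheta=\arctan a$. All generated spectra lie on a circle and are safe by Remark~\ref{rem:convex}. Here $\varphi_2=b\circ\varphi_1$ with $b(z)=\sqrt{2z-z^2}$ on $[0,1)$. A Bernstein extension of $b$ would have $b'(1)=0$, so it would be constant on $[1,\infty)$ and, by analyticity, everywhere. The inverse of $b$ is strictly convex, so it has no Bernstein extension either.
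\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Three modes}

The non-overshooting example of \cite{WHSR} pairs $(-5,-4,-3)$ with $(-3,-2,-1)$ in the first output, and $(-8,-7,-6)$ with $(-7,-6,-4)$ in the second. In both cases $\beta=2$. By Theorem~\ref{thm:few}(a) the exact condition for non-overshooting under arbitrary switching is, up to the sign of $\alpha$,
\[
\alpha_3\ge0,\qquad\alpha_1+\alpha_2+\alpha_3\ge0,\qquad\alpha_2^2\le4\alpha_1\alpha_3\ \text{ if }0<-\alpha_2<2\alpha_1 .
\]
It admits $\alpha=(2,-2,1)$. The sufficient test of \cite{WHSR} rejects this vector, since $(\alpha_2+\alpha_3)\alpha_3<0$.

The ordering cannot be dropped from Theorem~\ref{thm:few}(a). Take the joint eigenvalues $(-4,-1)$, $(-2,-2)$, $(-1,-4)$ and $\alpha=(1,-1,1)$. Both unswitched errors equal $\ex^{-t}-\ex^{-2t}+\ex^{-4t}>0$, but $E_\alpha(t,t)=2\ex^{-5t}-\ex^{-4t}<0$ for $t>\log2$.

\subsection{Four modes}

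Pair $(-5,-4,-2,-1)$ with $(-9,-3,-2,-1)$. Then $\ell_3=(\ell_1+4\ell_2+11\ell_4)/16$, so the spectrum is unsafe. For $\alpha=(7,7,-14,6)$, $X=\ex^{-\tau_1}$ and $Y=\ex^{-\tau_2}$,
\[
E_\alpha=XY\,\big(6-14XY+7X^3Y^2+7X^4Y^8\big).
\]
The unswitched errors have the signs of
\[
P_1(X)=6-14X+7X^3+7X^4,\qquad P_2(Y)=6-14Y+7Y^2+7Y^8 .
\]
Both polynomials are convex on $[0,1]$, and their derivatives change sign in $[0.60,0.62]$ and $[0.68,0.70]$, respectively. We have $P_1(0.6)=0.0192$, $P_1'(0.6)=-0.392$, $P_2(0.7)>0.033$ and $0<P_2'(0.7)<0.42$. The tangents at these points show that both minima exceed $0.01$. So neither subsystem overshoots.

Now switch once, from subsystem $1$ to subsystem $2$, at $t=\log(5/4)$. At time $2\log(5/4)$ we have $X=Y=4/5$ and $e<-0.118$, while $e(0)=6$.

Moving the eigenvalue $-3$ of the second subsystem to $-4$ makes the spectrum safe. A certificate is $\psi(z)=(z_1-z_2)(z_1-z_2-4)$.

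\subsection{Pairing rules}

Power rules $\varphi_q(a)=c_qa^{\gamma_q}$ with $c_q,\gamma_q>0$ are safe for all $N$ and $d$. A subsystem with the largest exponent serves as $q^*$.

The rule $\varphi(a)=(a,a+a^2)$ is safe for all $d$, because the inverse $(\sqrt{1+4z}-1)/2$ of $a+a^2$ is a Bernstein function. The rule $\varphi(a)=(a,a+a^3)$ is not. The function $a+a^3$ is not concave, and its inverse $b$ has $b''(0)=0$. For a Bernstein function $-b''$ is non-negative and non-increasing, so $b$ would have to be linear. This rule therefore generates an unsafe spectrum, although all its points are in convex position. The criterion of Theorem~\ref{thm:few}(b) thus does not extend to arbitrary $d$.

The rule $\varphi(a)=(a,a/(1+a))$ is safe for all $d$. For $d\ge6$, every quadratic polynomial that vanishes at $\ell_1,\dots,\ell_5$ is a multiple of the equation of a hyperbola, and is not convex unless it is zero. So the exponential terms in \eqref{eq:psi2} cannot be omitted.

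\section{Conclusion}

For rectified switched systems with real, commonly ordered eigenvalues we have determined when the absence of overshoot passes from the subsystems to arbitrary switching. It always does for up to three modes per output. Beyond that it depends on the position of the joint eigenvalues, as described by Theorem~\ref{thm:main}. With two subsystems the resulting overshoot can approach the initial error for four modes and any multiple of it for five. Among unbounded pairing rules, exactly those given by Bernstein functions exclude it for all numbers of modes.

For fixed vectors $\eta_j$ the search for a certificate is a semidefinite feasibility problem. We do not give an algorithm that finds these vectors in general. Complex eigenvalues and pairings that violate the common ordering are not covered.

\section{Appendix}

The following lemma combines Bernstein's theorem on completely monotone functions with a standard characterisation of Bernstein functions.

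\begin{lemma}[{\cite[Theorems 1.4 and 3.7]{SSV}}]\label{lem:bern}
Let $b:\R_+\to\R_+$ be continuous, with $b(0)=0$ and $b>0$ on $(0,\infty)$. Then $b$ is a Bernstein function if and only if for every $t>0$ there is a positive measure $\mu_t$ on $\R_+$ such that
\[
\ex^{-tb(z)}=\int_{\R_+}\ex^{-vz}\dd\mu_t(v)\qquad\text{for all }z>0 .
\]
In this case $\mu_t$ is a probability measure, and the identity also holds at $z=0$.
\end{lemma}

\end{document}
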